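\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\wh}{\widehat}

\title{Searching over propensity score fits before matching:\\ sharp limits and valid inference for a marginal hazard ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In practice a propensity score is fitted, matched on, checked for balance and refitted, whereas the theory of matching concerns one prespecified fit. We determine the set of estimates and balance tables that can be produced by fits whose log likelihood is arbitrarily close to the maximum. With $d$ regressors and $M$ matches, the matching noise fills an ellipsoid of radius $\{(d-1)\log n/M\}^{1/2}$ on the root-$n$ scale. Hence the estimated marginal hazard ratio is insensitive to the choice among such fits if and only if $M/\log n\to\infty$. For fixed $M$, a rule that never sees an outcome can balance every reported covariate and still drive coverage to zero, although the model is correct. For a balance-guided choice among finitely many correct specifications, we give a corrected estimator whose normal limit does not depend on the selection rule.
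\end{abstract}

\section{Introduction}

Propensity score matching (PSM) followed by a Cox regression on treatment is a standard way to estimate a marginal hazard ratio from observational data. \citet{wang} derived the limit distribution of this estimator for matching with replacement and a fixed number $M$ of matches, extending the results of \citet{ai06,ai16} for average treatment effects. They left the choice of $M$ open. They also listed, among the advantages of PSM, that the matching step ignores outcomes and so protects against data snooping.

That advantage is what licenses everyday practice. Analysts are advised to revise the propensity score until the covariates are balanced \citep{rr84,ho}, software automates similar searches \citep{ds}, and the search is regarded as harmless because it belongs to the design stage \citep{rubin}. On the other side, \citet{st} found matching estimates to be sensitive to the specification of the score. \citet{kn} argued that PSM increases the analyst's discretion, especially when the data resemble a randomized trial.

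Existing asymptotic results do not decide between these positions. They concern a single fit, whether $M$ is fixed, $M$ diverges \citep{hh}, or the model is augmented for efficiency \citep{ucl}. For randomized experiments there is a theory of repeating the allocation until it is balanced \citep{mr,ldr,ld} and of preliminary balance tests \citep{zd}. In an observational study, however, the treatments stay fixed and only the matches change. We know of no corresponding theory for that case.

This article studies the PSM estimator and its balance table simultaneously over all fits that the data cannot distinguish. We first show that they equal a smooth process plus a noise that is renewed whenever the fitted direction moves by slightly more than $1/n$. A likelihood region therefore contains about $n^{(d-1)/2}$ effectively independent matched designs. We identify, with the exact constant, the set of values they attain. Three consequences follow.
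\begin{enumerate}
\item The threshold in the number of matches is $\log n$. Above it, the choice among nearly optimal fits is immaterial even if outcomes are consulted. Below it, the estimate can be moved by an unbounded number of standard errors. The constant is larger by a factor $\sqrt2$ when there is no confounding.
\item Below the threshold, blindness to outcomes, a correct model and a nearly perfect balance table together do not ensure valid inference.
\item If the choice among finitely many correct specifications is driven by the reported balance statistics, one explicit correction restores exact asymptotic coverage for fixed $M$. The rule used need not be known.
\end{enumerate}

The technical difficulty is that each fit sorts the sample in its own order, so the statistics for different fits share no dependence structure. We combine the covariance identity of \citet{chat} with the smooth maximum used by \citet{cck} to approximate polynomially many matched designs jointly by a Gaussian vector. The problem then resembles the random energy model of \citet{derrida}.

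Section \ref{sec:model} gives the model, and Section \ref{sec:est} defines the estimator as a function of the fit. Section \ref{sec:main} states the main results. Section \ref{sec:inf} treats inference after balance checking, and Section \ref{sec:disc} discusses limitations. Variance estimators, regularity conditions and proofs are in the appendix.

\section{Notation, Model, and Assumptions}\label{sec:model}

\subsection{Potential outcomes and the causal PH model}

For $\omega=0,1$, let $T^{(\omega)}$ and $C^{(\omega)}$ be the potential failure and censoring times, with $T^{(\omega)}\indep C^{(\omega)}$. The causal proportional hazards (PH) model states that $T^{(\omega)}$ has continuous cumulative hazard $\Lambda_0(t)\exp(\beta_0\omega)$. Write $y_\omega(t)=\pr\{\min(T^{(\omega)},C^{(\omega)})\ge t\}$. The end of follow-up $\tau$ satisfies $\Lambda_0(\tau)>0$ and $y_0(\tau)y_1(\tau)>0$.

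\subsection{Observed data and identification assumptions}

We observe $n$ independent copies $O_i$ of $O=(X,V,W,U,\Delta)$. Here $X\in\mathbb R^d$, $d\ge2$, contains the regressors of the largest propensity score model considered, $V$ contains other baseline variables, and $W$ is the binary treatment. Further, $U=\min(T,C)$, $\Delta=I(T\le C)$, $N(t)=\Delta I(U\le t)$ and $Y(t)=I(U\ge t)$.

\begin{assumption}[Consistency]\label{a1}
$T=T^{(W)}$ and $C=C^{(W)}$.
\end{assumption}
\begin{assumption}[Unconfoundedness]\label{a2}
$W\indep(V,T^{(\omega)},C^{(\omega)})\mid X$ for $\omega=0,1$.
\end{assumption}
\begin{assumption}[Logistic score and positivity]\label{a3}
$X$ is bounded with nonsingular covariance, and $e(X)=\pr(W=1\mid X)$ satisfies $\mathrm{logit}\,e(X)=(1,X^\T)\theta_0$.
\end{assumption}

Let $p=We(X)+(1-W)\{1-e(X)\}$ be the probability of the treatment received. Let $s=\{W-e(X)\}(1,X^\T)^\T$ be the logistic score and $\I=E(ss^\T)$ the Fisher information. We call the last $d$ coordinates of $\theta$ its slope, and write $b$ for the Euclidean norm of the slope of $\theta_0$.

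We say that \emph{confounding is fixed} if $\theta_0$ does not depend on $n$ and $b>0$. Otherwise $\theta_0$ may be any bounded sequence, with the law of the covariates and potential outcomes held fixed. This includes the randomized trial, $b=0$.

\section{The PSM estimator as a function of the fit}\label{sec:est}

Let $g=g(X,V)$ be a bounded vector of baseline features whose balance is examined. Each $\theta$ with nonzero slope gives an analysis as follows.
\begin{description}
\item[Step 1.] Match each individual $i$, with replacement, to the set $\mathcal J_i$ of the $M$ members of the other arm nearest in $(1,X^\T)\theta$. Ties are broken arbitrarily. Let $k_i(\theta)$ count the uses of $i$ as a match, and put $w_i(\theta)=1+k_i(\theta)/M$.
\item[Step 2.] Compute the balance table $B_n(\theta)=n^{-1/2}\sum_i w_i(\theta)(2W_i-1)g_i$. This is $n^{1/2}$ times the difference between the matched means.
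\item[Step 3.] Let $\wh\beta(\theta)$ solve the weighted partial score equation
\[
G_n(\beta)=\sum_i w_i(\theta)\int_0^\tau\{W_i-\wh Q(\beta,t)\}\,\de N_i(t)=0,\qquad
\wh Q(\beta,t)=\frac{e^\beta\wh y_1(t)}{\wh y_0(t)+e^\beta\wh y_1(t)},
\]
where $\wh y_\omega(t)=n^{-1}\sum_iw_i(\theta)I(W_i=\omega)Y_i(t)$.
\end{description}
This is the estimator of \citet{wang}, with distance measured on the logit scale as in \citet{rr85}. It depends on $\theta$ only through the unit vector $u(\theta)$ in the direction of the slope. Throughout, $M$ may be fixed or may grow, subject to $\log M=o(\log n)$.

Let $\ell_n$ be the logistic log likelihood and $\wh\theta$ its maximizer. For $\epsilon>0$, define the set of nearly optimal fits
\[
\F_n(\epsilon)=\{\theta\text{ with nonzero slope}:\ \ell_n(\wh\theta)-\ell_n(\theta)\le\epsilon\}.
\]
For small $\epsilon$, its members differ from $\wh\theta$ by a small fraction of a standard error. For large $\epsilon$, it contains any given root-$n$ consistent estimator with high probability.

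\section{Main Results}\label{sec:main}

\subsection{The attainable estimates and balance tables}

Put $Q=e^{\beta_0}y_1/(y_0+e^{\beta_0}y_1)$, $A=\int_0^\tau Q(1-Q)(y_0+e^{\beta_0}y_1)\,\de\Lambda_0$, and
\[
H=\int_0^\tau\{W-Q(t)\}\{\de N(t)-Y(t)e^{\beta_0W}\de\Lambda_0(t)\}.
\]
We treat the estimate and the balance table together, through
\[
S_n(\theta)=\begin{pmatrix}An^{1/2}\{\wh\beta(\theta)-\beta_0\}\\ B_n(\theta)\end{pmatrix},
\qquad f=\begin{pmatrix}H\\(2W-1)g\end{pmatrix}.
\]
Subscripts $H$ and $g$ denote the corresponding blocks. For a unit vector $u$, let $p_u$ be the probability of the treatment received given $u^\T X$, and let $\mu_u(\omega,z)=E(f\mid W=\omega,u^\T X=z)$. Define
\begin{align*}
r_u&=f-\mu_u(W,u^\T X),&\phi_u&=r_u/p_u+\mu_u(0,u^\T X)+\mu_u(1,u^\T X),\\
c(u)&=E(s\,r_u^\T/p),&\Sigma(u)&=\tfrac12E\{(p_u^{-2}-1)r_ur_u^\T\}.
\end{align*}
The smooth part of $S_n(\theta)$ is
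\[
\bar S_n(\theta)=Z_n(u)-c(u)^\T n^{1/2}(\theta-\theta_0),\qquad Z_n(u)=n^{-1/2}\sum_i\{\phi_u(O_i)-E\phi_u\},\qquad u=u(\theta).
\]
Let $\Theta_n$ be the set of $\theta$ with nonzero slope and $|\theta-\theta_0|\le n^{-1/2}\log n$. Finally, put
\[
\delta_n=1/\log n,\qquad \rho_n=1/\max(1,n^{1/2}b),\qquad R_n^2=2(d-1)\log(n\rho_n).
\]
The quantity $\rho_n$ is the order of the uncertainty in the fitted direction.

\begin{theorem}\label{t1}
Suppose Assumptions \ref{a1}--\ref{a3} and the regularity conditions in Assumption \ref{a4} of the appendix hold. For every $\eta\in(0,1)$ and every fixed vector $a$, the following hold with probability tending to one, where $u=u(\theta)$.
\begin{itemize}
\item[(i)] For all $\theta\in\Theta_n$,
\[
a^\T\{S_n(\theta)-\bar S_n(\theta)\}\le(1+\eta)R_n\{a^\T\Sigma(u)a/M\}^{1/2}+\delta_n.
\]
\item[(ii)] For all $\theta\in\Theta_n$ with $|\theta-\theta_0|\le\frac12n^{-1/2}\log n$ and all $y$ with $|y|\le(1-\eta)R_n$, there is a $\theta'$ with $|\theta'-\theta|\le\delta_nn^{-1/2}$ such that
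\[
\bigl|S_n(\theta')-\bar S_n(\theta)-M^{-1/2}\Sigma(u)^{1/2}y\bigr|\le\delta_n.
\]
\end{itemize}
\end{theorem}

Part (i) confines the matching noise to an ellipsoid. Part (ii) says that every point of a slightly smaller ellipsoid is attained, up to a vanishing error, by changing any fit by a vanishing fraction of its standard error.

When confounding is fixed, we write $\phi,c,\Sigma$ for the values at $u(\theta_0)$. Then
\[
\widetilde Z_n=n^{-1/2}\sum_i(\phi-c^\T\I^{-1}s)(O_i)\rightarrow\N(0,\Omega),\qquad \Omega=\var(\phi)-c^\T\I^{-1}c.
\]
The single-fit variance $\widetilde V_G$ of \citet{wang} is $\Omega_{HH}+\Sigma_{HH}/M$. The ellipsoid is thus shaped by the part of that variance which vanishes as $M\to\infty$. In $c_H$ the two arms enter with opposite signs, as in the cross term in their proof; their displayed formula for $c$ has a plus sign.

\subsection{The threshold in the number of matches}

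\begin{theorem}\label{t2}
Under the assumptions of Theorem \ref{t1}, fix $\epsilon>0$.
\begin{itemize}
\item[(i)] If confounding is fixed and $t_n=\{(d-1)\log n/M\}^{1/2}$, then for either sign,
\[
\sup_{\theta\in\F_n(\epsilon)}\pm An^{1/2}\{\wh\beta(\theta)-\beta_0\}
=\pm\widetilde Z_{n,H}+(2\epsilon\,c_H^\T\I^{-1}c_H)^{1/2}+\Sigma_{HH}^{1/2}\,t_n+o_p(1+t_n).
\]
\item[(ii)] If $M$ is fixed and $\Sigma_{HH}\{u(\theta)\}$ is bounded away from zero on $\Theta_n$, then for any bounded sequence $\theta_0$,
\[
\sup_{\theta\in\F_n(\epsilon)}\frac{\pm An^{1/2}\{\wh\beta(\theta)-\beta_0\}}{[\Sigma_{HH}\{u(\theta)\}/M]^{1/2}}=\{1+o_p(1)\}R_n.
\]
\end{itemize}
\end{theorem}

In (i), the first term is sampling error. The second is the kind of sensitivity that any smooth function of $\theta$ has, and it vanishes with $\epsilon$. The third is specific to matching and does not involve $\epsilon$. Suppose $\Sigma_{HH}>0$. The range of $n^{1/2}\wh\beta(\theta)$ over $\F_n(\epsilon)$ then tends to zero in probability, as $n\to\infty$ and then $\epsilon\to0$, \emph{if and only if} $M/\log n\to\infty$.

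Part (i) also gives simultaneous inference in the sense of \citet{berk}. Suppose $M/\log n$ is bounded away from zero and $\Omega_{HH}>0$. With the estimators of Appendix \ref{app:var}, the probability that all the intervals
\begin{equation}\label{eq:sim}
\wh\beta(\theta)\pm\frac{z_{1-\alpha/2}\,\wh\Omega_{HH}^{1/2}+(2\epsilon\,\wh c_H^\T\wh\I^{-1}\wh c_H)^{1/2}+\wh\Sigma_{HH}^{1/2}\,t_n}{\wh An^{1/2}},\qquad\theta\in\F_n(\epsilon),
\end{equation}
contain $\beta_0$ tends to exactly $1-\alpha$. They remain valid if the fit is chosen after the outcomes are seen.

In (ii), $R_n^2\sim(d-1)\log n$ under fixed confounding, while $R_n^2=2(d-1)\log n$ in a randomized trial. Weak confounding leaves the direction of the slope poorly determined, so more matched designs are compatible with the data. This is a precise form of the observation of \citet{kn}.

\subsection{Outcome-blind selection}

Split $g$ into a reported vector $g_R$ and one unreported feature $g_*$. Consider the rule
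\[
\theta^\dagger\in\arg\max\{B_{n,*}(\theta):\ \theta\in\F_n(\epsilon),\ |B_{n,R}(\theta)|\le\delta_n\},
\]
which uses only baseline variables and treatments. For $j\in\{H,*\}$, write $\Sigma_{j*\cdot R}=\Sigma_{j*}-\Sigma_{jR}\Sigma_{RR}^{-1}\Sigma_{R*}$.

\begin{theorem}\label{t3}
Under the assumptions of Theorem \ref{t1}, suppose confounding is fixed, $M=o(\log n)$ and $\Sigma_{gg}$ is nonsingular. Then $\theta^\dagger$ exists with probability tending to one, and
\[
An^{1/2}\{\wh\beta(\theta^\dagger)-\beta_0\}=\Bigl\{\frac{(d-1)\log n}{M}\Bigr\}^{1/2}\Bigl\{\frac{\Sigma_{H*\cdot R}}{\Sigma_{**\cdot R}^{1/2}}+o_p(1)\Bigr\}.
\]
If $\Sigma_{H*\cdot R}\ne0$, every interval of length $O_p(n^{-1/2})$ that contains $\wh\beta(\theta^\dagger)$ has coverage tending to zero.
\end{theorem}

The feature $g_*$ need only be prognostic; it may be independent of treatment. The reported imbalances are $o(n^{-1/2})$, which is better than complete randomization achieves. Nonsingularity of $\Sigma_{gg}$ only excludes linear combinations of features that are functions of the true score. By Theorem \ref{t1}(i), these are asymptotically balanced by every fit in $\F_n(\epsilon)$.

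\section{Inference after balance checking}\label{sec:inf}

We now consider an analyst who keeps $M$ fixed and reports every feature used to choose the fit. The candidates $\wh\theta_1,\ldots,\wh\theta_J$, with $J$ fixed, are of one of two kinds.
\begin{itemize}
\item[(a)] They are the maximum likelihood estimators in distinct submodels, padded with zeros. Each submodel contains the intercept, at least two regressors, and every regressor with a nonzero coefficient.
\item[(b)] They are perturbations $\wh\theta+n^{-3/4}\zeta_j$, where the $\zeta_j$ are independent standard normal vectors independent of the data.
\end{itemize}
A submodel that omits a needed regressor loses order $n$ in log likelihood. Discarding fits that lose more than $\log n$ therefore leaves exactly the correct submodels, with probability tending to one. We propose the following procedure.
\begin{description}
\item[Step 1.] Match on each candidate, and choose an index $\hat\jmath$ from $\mathcal D_n=\{B_n(\wh\theta_j),\,n^{1/2}(\wh\theta_j-\wh\theta)\}_{j\le J}$.
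\item[Step 2.] Estimate $A,c,\Sigma,\Omega$ as in Appendix \ref{app:var}. Put $\wh\gamma=\wh\Sigma_{gg}^{-1}\wh\Sigma_{gH}$ and $\wh a=(1,-\wh\gamma^\T)^\T$.
\item[Step 3.] Report
\[
\widetilde\beta=\wh\beta(\wh\theta_{\hat\jmath})-\wh A^{-1}\bigl\{n^{-1/2}\wh\gamma^\T B_n(\wh\theta_{\hat\jmath})-\wh a^\T\wh c^\T(\wh\theta_{\hat\jmath}-\wh\theta)\bigr\},
\]
with variance estimate $\wh a^\T(\wh\Omega+\wh\Sigma/M)\wh a/(n\wh A^2)$.
\end{description}

\begin{theorem}\label{t4}
Under the assumptions of Theorem \ref{t1}, suppose confounding and $M$ are fixed.
\begin{itemize}
\item[(i)] The vectors $S_n(\wh\theta_j)-\widetilde Z_n+c^\T n^{1/2}(\wh\theta_j-\wh\theta)$, $j\le J$, converge in distribution to independent $\N(0,\Sigma/M)$ vectors. They are asymptotically independent of $(\widetilde Z_n,n^{-1/2}\sum_is_i)$.
\item[(ii)] Suppose $\Sigma_{gg}$ is nonsingular and $\hat\jmath=\mathcal R\{\mathcal D_n+o_p(1)\}$, where $\mathcal R$ is continuous almost everywhere under the limit law of $\mathcal D_n$. With $\gamma=\Sigma_{gg}^{-1}\Sigma_{gH}$ and $a=(1,-\gamma^\T)^\T$,
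\[
n^{1/2}(\widetilde\beta-\beta_0)\rightarrow\N\{0,\ a^\T(\Omega+\Sigma/M)a/A^2\},
\]
whatever the rule $\mathcal R$. The estimate in Step 3, multiplied by $n$, is consistent for this variance.
\end{itemize}
\end{theorem}

The theorem covers choosing the best balanced fit, stopping at the first acceptable fit, and trading balance against likelihood. The estimators are not discretized. Part (ii) is an analogue of the invariance of regression adjustment under rerandomization \citep{ld}. Here the coefficient must come from $\Sigma$, because refitting redraws only the matching noise.

\begin{remark}
Ordinary variable selection already gives considerable freedom. Let $M=1$, let the scores be close to $1/2$, and let the potential outcomes be unrelated to $X$. The matching noise then accounts for about $3/11$ of the variance. Ten optional regressors give $1024$ correct specifications, and the expected maximum of $1024$ independent standard normal variables is about $3.25$. Under the limit law in (i), the largest estimate therefore exceeds $\beta_0$ by about $3.25(3/11)^{1/2}\approx1.7$ standard errors on average.
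\end{remark}

\begin{remark}
Ignoring rerandomization in an experiment is conservative \citep{ldr}. Ignoring a search for balance after matching need not be. Choose the best balanced of $J$ candidates of kind (b). As $n\to\infty$ and then $J\to\infty$, the selected imbalance vanishes, so the uncorrected estimator has the limit in (ii).

Now let $V$ be a random sign independent of $X$. Let the potential outcomes depend on the baseline variables only through $V$, in the same way in both arms, with $m_0=E\{(2W-1)VH\}\ne0$. For $g=Vk(e)$, where $e=e(X)$, we have $c=0$ and
\[
\Omega_{Hg}=m_0E\Bigl\{\frac{k(e)}{e(1-e)}\Bigr\},\qquad \Sigma_{Hg}=\frac{m_0}2E\Bigl\{\frac{k(e)}{e(1-e)}-k(e)\Bigr\}.
\]
Since $e(1-e)$ is not constant, some bounded $k$ gives $\Omega_{Hg}+\Sigma_{Hg}/M=0$ and $\Sigma_{Hg}\neq0$. The search then raises the variance by $\gamma^2(\Omega_{gg}+\Sigma_{gg}/M)/A^2$, and the single-fit interval undercovers.
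\end{remark}

\section{Discussion and future studies}\label{sec:disc}

The number of matches is usually discussed as a trade-off between bias and variance. Our results show that it also governs how far the analyst's choices can move the answer. They suggest two defensible practices. One is to take $M$ at least of order $\log n$ and use \eqref{eq:sim}. The other is to keep $M$ small, select among a fixed list of fits using only the reported statistics, and use $\widetilde\beta$. The Cox model enters the proofs only through the linearization in Lemma \ref{l2}. The same results therefore hold for the average treatment effect on a bounded outcome.

The analysis has limitations. The dimension is fixed and the scores are bounded away from zero and one. Discrete regressors violate Assumption \ref{a4}(iii), although Theorem \ref{t1}(i) does not use that condition. Theorem \ref{t4} is pointwise in $\theta_0$ and does not cover a number of specifications growing with $n$. Finally, extreme-value approximations converge slowly, and we report no simulations. Second-order terms in Theorem \ref{t2} and a resampling calibration of \eqref{eq:sim} are natural next steps.

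\appendix
\section*{APPENDIX}

\section{Asymptotic variance estimation}\label{app:var}

Suppose confounding is fixed. Evaluate $p$ and $s$ at $\wh\theta$ to obtain $\wh p$ and $\wh s$. From the analysis at $\wh\theta$, take $\wh A=-G_n'(\wh\beta)/n$. Form $\wh f$ by inserting $\wh\beta$, $\wh Q$ and the weighted Breslow estimator in $H$. Cut the range of $u(\wh\theta)^\T X$ into bins of width $\delta_n$. Let $\wh\mu(\omega,\cdot)$ be the bin average of $\wh f$ in arm $\omega$, or zero for an empty bin. This gives $\wh r$ and $\wh\phi$. With $\mathbb P_n$ denoting the sample mean, set
\[
\wh\I=\mathbb P_n\wh s\wh s^\T,\quad \wh c=\mathbb P_n(\wh s\wh r^\T/\wh p),\quad
\wh\Sigma=\tfrac12\mathbb P_n\{(\wh p^{-2}-1)\wh r\wh r^\T\},\quad
\wh\Omega=\mathbb P_n(\wh\phi-\wh c^\T\wh\I^{-1}\wh s)^{\otimes2}.
\]
These estimators are consistent. The uniform bounds in the proof of Lemma \ref{l2} give $\wh A\to A$ and $\max_i|\wh f_i-f_i|\to0$ in probability. Sample means of $I(W=\omega)$ and $I(W=\omega)f$ restricted to slabs converge uniformly at rate $n^{-1/2}$, because slabs form a Vapnik--Chervonenkis class. By Assumption \ref{a4}(ii), $\wh\mu$ is then uniformly consistent on bins of probability at least $n^{-1/4}$. The other bins have total probability $O(n^{-1/4}\log n)$.

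\section{Regularity conditions and Lemmas}

Let $u_0=u(\theta_0)$, or any unit vector if $b=0$. Let $\U_n$ be the set of unit vectors within $3\rho_n\log n$ of $u_0$. For $\theta\in\Theta_n$ we have $|u(\theta)-u_0|\le2\rho_n\log n$.

\begin{assumption}\label{a4}
There are constants $C$ and $\nu\in(0,1]$ such that, for all large $n$ and all $u\in\U_n$:
\begin{itemize}
\item[(i)] $u^\T X$ has a density $q_u$ on $\mathbb R$ with $|q_u(z)-q_u(z')|\le C|z-z'|^\nu$;
\item[(ii)] $\pr(W=1\mid u^\T X=z)$ and $E(h\mid W=\omega,u^\T X=z)$ have versions that are $C$-Lipschitz in $(u,z)$, where $h$ is a coordinate of $f$, or $I(U\in\mathcal T)$ or $\Delta I(U\in\mathcal T)$ for an interval $\mathcal T$;
\item[(iii)] $\pr\{|u^\T(X_1-X_2)|\le x,\ |v^\T(X_1-X_2)|\le x'\}\le Cx\,x'^{\,\nu}$ for all $x,x'>0$ and all unit vectors $v\perp u$.
\end{itemize}
\end{assumption}

Conditions (i) and (ii) are of the kind used by \citet{ai16} and \citet{wang}. Condition (iii) holds whenever $X$ has a bounded density. All three hold on the whole sphere if $X$ has a positive $C^2$ density on a closed ball and the regressions $E(h\mid W=\omega,X)$ are bounded in $C^2$. Indeed, for the unit ball, the average of a $C^2$ function over a slice is an even $C^2$ function of the slice radius $(1-z^2)^{1/2}$, and so is Lipschitz in $z$.

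Below, $C$ and $\kappa$ are positive constants that may change from line to line, and $\kappa$ may depend on $\eta$. An event is \emph{overwhelmingly likely} if it fails with probability $O(n^{-D})$ for every $D$. Polynomially many such events, with uniform bounds, can be intersected. Put $L=M\log^2n=n^{o(1)}$.

Let $F_u$ be the distribution function of $u^\T X$. Call $n|F_u(u^\T X_i)-F_u(u^\T X_j)|$ the \emph{$u$-distance} between $i$ and $j$. Call a sample \emph{$u$-regular} if every interval of $F_u$-probability $L/n$ contains at least $M+1$ members of each arm and at most $CL$ individuals. By positivity and Chernoff's bound, this is overwhelmingly likely for each $u$. In a $u$-regular sample, the $M+1$ members of the other arm nearest to $i$ lie within $u$-distance $L$ of $i$, and $w_i(u)\le CL$.

Define the matching noise $D_n(u)=n^{-1/2}\sum_i\xi_i(u)$, where $\xi_i(u)=\{w_i(u)-1/p_{u,i}\}r_{u,i}$. Given all the pairs $(W_i,u^\T X_i)$, the $\xi_i(u)$ are independent and centered. Also,
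\begin{equation}\label{eq:local}
D_n(u)=n^{-1/2}\sum_i\Bigl\{(1-1/p_{u,i})r_{u,i}+M^{-1}\sum_{j\in\mathcal J_i}r_{u,j}\Bigr\}.
\end{equation}
In a $u$-regular sample, the $i$th summand is bounded and is determined by the individuals within $u$-distance $L$ of $i$. Replacing one individual therefore changes $D_n(u)$ by at most $CLn^{-1/2}$, if both samples are regular. All statistics whose moments we take are bounded by a power of $n$, so irregular samples contribute negligibly.

Let $\mathcal G_n\subset\U_n$ be an $n^{-4}$-net with at most $Cn^{4(d-1)}$ points.

\begin{lemma}\label{l1}
With probability tending to one, $\sum_i|w_i(u)-w_i(v)|\le CL$ and $|D_n(u)-D_n(v)|\le CLn^{-1/2}$ for all $u\in\U_n$ and $v\in\mathcal G_n$ with $|u-v|\le n^{-4}$.
\end{lemma}

\begin{proof}
Call a pair $\{j,l\}$ or a triple $\{i,j,l\}$ a near tie at $v$ if $|v^\T(X_j-X_l)|$ or $|v^\T(X_j+X_l-2X_i)|$, respectively, is at most $Cn^{-4}$. Since $q_v$ is bounded, the expected number of near ties is at most $C/n$. Disjoint index sets are independent, so $4d$ disjoint near ties occur with probability at most $(C/n)^{4d}$. With probability tending to one, this happens at no $v\in\mathcal G_n$. At each $v$, a maximal disjoint family then supplies at most $12d$ individuals who meet every near tie.

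Suppose $\mathcal J_i$ differs between $u$ and $v$. The distances under $v$ from $i$ to its $M$th and $(M+1)$th nearest candidates $j,l$ then differ by at most $Cn^{-4}$. So $\{j,l\}$ or $\{i,j,l\}$ is a near tie, and $i$ is within $v$-distance $L$ of one of those $12d$ individuals. There are at most $CL$ such $i$, which gives the first bound. The second follows from Assumption \ref{a4}(ii) and $\sum_iw_i=2n$.
\end{proof}

\begin{lemma}\label{l2}
$\sup_{\theta\in\Theta_n}|S_n(\theta)-\bar S_n(\theta)-D_n\{u(\theta)\}|=O_p(n^{-1/9})$.
\end{lemma}

\begin{proof}
Write $P_n^\theta h=n^{-1}\sum_iw_i(\theta)h(O_i)$ and $P^*h=E(h/p)$. Assumptions \ref{a1} and \ref{a2} and independent censoring give $P^*f=0$.

\emph{Linear statistics.} Let $h$ be as in Assumption \ref{a4}(ii), possibly multiplied by $I(W=\omega)$. Let $\mu^h_u$ and $r^h_u$ be its regression and residual, and put $z_i=u^\T X_i$. In a regular sample, a point of the line separates at most $CL$ individuals from one of their matches. Integrating over that point gives $\sum_i\max_{j\in\mathcal J_i}|z_i-z_j|\le CL$. Hence, on $\mathcal G_n$ and then by Lemma \ref{l1} for all $u=u(\theta)$,
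\begin{equation}\label{eq:dec}
P_n^\theta h=n^{-1}\sum_iw_ir^h_{u,i}+n^{-1}\sum_i\{\mu^h_u(0,z_i)+\mu^h_u(1,z_i)\}+O(L/n).
\end{equation}
Let $p_\theta$ be the probability that the model with parameter $\theta$ gives to the treatment received. It is a function of $(W,u^\T X)$, so $E(r^h_u/p_\theta)=0$. Therefore
\begin{equation}\label{eq:bias}
E\{\mu^h_u(0,z_1)+\mu^h_u(1,z_1)\}-P^*h=-E(r^h_u/p)=-E\{r^h_u(1/p-1/p_\theta)\}.
\end{equation}
Since $1/p-1/p_\theta=s^\T(\theta-\theta_0)/p+O(|\theta-\theta_0|^2)$, taking $h=f$ gives, uniformly,
\begin{equation}\label{eq:lin}
n^{1/2}P_n^\theta f=\bar S_n(\theta)+D_n(u)+O_p(n^{-1/2+o(1)}).
\end{equation}
This proves the lemma for the balance table.

\emph{Indicators.} Let $h$ be $I(W=\omega,U\in\mathcal T)$ or $\Delta I(W=\omega,U\in\mathcal T)$. For $u\in\mathcal G_n$, apply Bernstein's inequality to the second sum in \eqref{eq:dec}, whose terms have variance at most $CEh$. Apply it conditionally to the first sum, whose conditional variance is at most $CL^2\sum_i\mu_u^h(W_i,z_i)$. The bias \eqref{eq:bias} is at most $Cn^{-1/2}(\log n)Eh$. With probability tending to one, it follows that
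\begin{equation}\label{eq:ind}
\sup_{\theta\in\Theta_n}|P_n^\theta h-P^*h|\le n^{o(1)}\{(Eh/n)^{1/2}+1/n\}
\end{equation}
simultaneously over any polynomial family of such $h$. Every $h$ lies between two members of a fixed polynomial family whose means differ by at most $C/n$. The weights are positive, so \eqref{eq:ind} holds for all intervals $\mathcal T$.

\emph{The partial score.} Put $\wh m(t)=P_n^\theta N(t)-\int_0^t(\wh y_0+e^{\beta_0}\wh y_1)\de\Lambda_0$. By the definition of $\wh Q$,
\[
n^{-1}G_n(\beta_0)=P_n^\theta H-\int_0^\tau\{\wh Q(\beta_0,t)-Q(t)\}\,\de\wh m(t).
\]
By \eqref{eq:ind}, $\wh m$ and $\wh Q-Q$ are uniformly $O(n^{-1/2+o(1)})$. The total variation of $\wh m$ is at most $C$. Split $[0,\tau]$ into $O(n^{1/4})$ intervals on each of which the monotone function $y_0+y_1$ varies by at most $n^{-1/4}$. On each, \eqref{eq:ind} bounds the oscillation of $\wh y_\omega-y_\omega$ by $n^{-5/8+o(1)}$. Taylor expansion gives the same bound for $\wh Q-Q$. Replacing $\wh Q-Q$ by a constant on each interval bounds the integral by $n^{-5/8+o(1)}+n^{1/4-1+o(1)}$.

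Since $Q$ has bounded variation, integration by parts gives $P_n^\theta H=O(n^{-1/2+o(1)})$ and
\[
-n^{-1}G_n'(\beta)=\int_0^\tau\wh Q(1-\wh Q)\,\de P_n^\theta N=A+O(n^{-1/2+o(1)}+|\beta-\beta_0|).
\]
As $G_n$ is decreasing, $A\{\wh\beta(\theta)-\beta_0\}=P_n^\theta H+O(n^{-5/8+o(1)})$ uniformly. Combine this with \eqref{eq:lin}.
\end{proof}

Call $u$ and $v$ \emph{$\eta$-separated} if the sine of the angle between them is at least $n^{-1+\eta}$.

\begin{lemma}\label{l3}
For each $\eta>0$ there is $\kappa>0$ such that, uniformly over $u,v\in\U_n$:
\begin{itemize}
\item[(i)] $\var\{D_n(u)\}=\Sigma(u)/M+O(n^{-\kappa})$;
\item[(ii)] $\cov\{D_n(u),D_n(v)\}=O(n^{-\kappa})$ if $u$ and $v$ are $\eta$-separated;
\item[(iii)] $E|D_n(u)-D_n(v)|^2=O(n^{-\kappa})$ if $|u-v|\le n^{-1-\eta}$.
\end{itemize}
\end{lemma}

\begin{proof}
The covariance of $D_n(u)$ and $D_n(v)$ is $E\{\xi_1(u)\xi_1(v)^\T\}+(n-1)E\{\xi_1(u)\xi_2(v)^\T\}$. Take a small $\eta'>0$ and put $x_n=n^{-1+2\eta'}$. Call $O_1$ typical if $q_u(u^\T X_1)$ and $q_v(v^\T X_1)$ are at least $n^{-\eta'}$. Since $X$ is bounded, this fails with probability $O(n^{-\eta'})$. For separated directions and $\eta'$ small enough, Assumption \ref{a4}(iii) gives
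\begin{equation}\label{eq:slab}
n\,\pr\{|u^\T(X_1-X_2)|\le x_n,\ |v^\T(X_1-X_2)|\le x_n\}\le Cnx_n(x_nn^{1-\eta})^\nu=O(n^{-\kappa}).
\end{equation}

\emph{The diagonal term.} Condition on a typical $O_1$. Consider the two marked point processes $\{(u^\T(X_j-X_1),W_j)\}_{j>1}$ and $\{(v^\T(X_j-X_1),W_j)\}_{j>1}$, restricted to $[-x_n,x_n]$. We modify them in three steps and record the cost of each in total variation.
\begin{itemize}
\item Replacing the sample in the two slabs by a Poisson process costs $O(nx_n^2)$ \citep{lecam}.
\item Making the two processes independent costs at most twice the expected number of points in both slabs. Its mean over $O_1$ is $O(n^{-\kappa})$ by \eqref{eq:slab}.
\item Freezing the intensities at their values at zero costs $O(nx_n^{1+\nu})=O(n^{-\kappa})$.
\end{itemize}
The expected number of members of each arm on either side is at least $n^{\eta'}/C$, which exceeds $M$ by a power of $n$. So it is overwhelmingly likely that the window contains the $M$th neighbor of individual 1 in its own arm on each side. Individual 1 is then a match for exactly those members of the other arm who lie between the midpoints towards these two neighbors.

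In the homogeneous process on the line, $k_1$ is therefore Poisson with mean $(1-p_u)G/(2p_u)$, where $G$ is Gamma$(2M,1)$. So $w_1(u)$ has mean $1/p_u$ and variance $(p_u^{-2}-1)/(2M)$. For separated directions it is independent of $w_1(v)$. The couplings and the atypical $O_1$ alter second moments by $O(L^2n^{-\kappa})$. Thus the diagonal term is $O(n^{-\kappa})$ for separated directions. The same argument with one slab gives $\Sigma(u)/M+O(n^{-\kappa})$ when $u=v$.

\emph{The off-diagonal term.} It is zero when $u=v$, which proves (i). Otherwise, let $\xi_1^-$ be $\xi_1(u)$ computed without individual 2, and let $\xi_2^-$ be $\xi_2(v)$ computed without individual 1. Given $(W_2,v^\T X_2)$ and all other individuals, $\xi_1^-$ is fixed, while $\xi_2(v)$ and $\xi_2^-$ are centered. The symmetric statement also holds. Hence
\[
E\{\xi_1(u)\xi_2(v)^\T\}=E[\{\xi_1(u)-\xi_1^-\}\{\xi_2(v)-\xi_2^-\}^\T].
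\]
In regular samples this product is $O(L^2)$. It vanishes unless individuals 1 and 2 are within both $u$-distance and $v$-distance $2L$. For typical $O_1$, H\"older continuity shows that this implies the event in \eqref{eq:slab}. The probability that it happens with $O_1$ atypical is $O(n^{-\eta'}L/n)$. This proves (ii).

\emph{Nearby directions.} Up to a deterministic error $O(n^{-1/2})$, the centered vector $D_n(u)-D_n(v)$ equals
\[
D^\circ=n^{-1/2}M^{-1}\sum_i\Bigl\{\sum_{j\in\mathcal J_i(u)}r_{u,j}-\sum_{j\in\mathcal J_i(v)}r_{u,j}\Bigr\}.
\]
Here $u$-distances and $v$-distances differ by $O(1)$. Replace $O_1$ by an independent copy. Only the $O(L)$ summands within $u$-distance $CL$ of the old or new individual can change. They vanish in both samples unless there is a near tie, now with tolerance $Cn^{-1-\eta}$, among individuals within $u$-distance $CL$ of these two positions.

Such a tie has a member other than individual 1. Given the remaining members, that member completes the tie with probability $O(n^{-1-\eta})$. Summing over its $n$ possible indices, and over the expected $O(L^2)$ choices of the remaining members, bounds the probability of a tie by $CL^2n^{-\eta}$. The Efron--Stein inequality gives $E|D^\circ-ED^\circ|^2\le CL^4n^{-\eta}$, which proves (iii).
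\end{proof}

Call a family of functions \emph{tame} if, for $m=1,2,3$, the sum of the absolute values of all partial derivatives of order $m$ is bounded by a fixed power of $\log n$, uniformly over the family and the argument.

\begin{lemma}\label{l4}
Let $F$ stack $D_n(u)$ over polynomially many deterministic $u\in\U_n$. Let $\Gamma$ be a centered Gaussian vector whose covariance matrix is entrywise within $O(n^{-\kappa})$ of that of $F$. For any tame family $\{\Psi_{jl}\}$ of polynomial size, there is $\kappa'>0$ such that
\[
\pr\{\max_j\min_l\Psi_{jl}(F)>1\}\le\pr\{\max_j\min_l\Psi_{jl}(\Gamma)>0\}+O(n^{-\kappa'}).
\]
\end{lemma}

\begin{proof}
Replace the maximum by $\lambda^{-1}\log\sum_j\exp(\lambda\,\cdot)$, and the minimum analogously, where $\lambda=C\log n$ makes the total error at most $1/4$. The absolute $m$th derivatives of this smooth maximum sum to at most $C\lambda^{m-1}$ for $m\le3$ \citep{cck}. Compose with a smooth increasing function equal to 0 below $1/4$ and 1 above $3/4$. By the chain rule, the result $\Phi$ is tame. It suffices to show that $E\Phi(F)-E\Phi(\Gamma)=O(n^{-\kappa'})$.

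Let $O_1',\ldots,O_n'$ be an independent sample. A superscript $(i)$ means that $O_i$ is replaced by $O'_i$, and $[i]$ means that the first $i$ observations are replaced. Telescoping, and then exchanging $O_i$ with $O_i'$, gives the identity of \citet{chat}: for any bounded statistic $G$,
\begin{equation}\label{eq:chat}
E(F_aG)=\tfrac12\sum_iE\{(F_a^{[i-1]}-F_a^{[i]})(G-G^{(i)})\}.
\end{equation}
Put $\mathcal K_{aa'}=\frac12\sum_i(F_a^{[i-1]}-F_a^{[i]})(F_{a'}-F_{a'}^{(i)})$, so that $E\mathcal K_{aa'}=\cov(F_a,F_{a'})$.

It is overwhelmingly likely that all samples involved are regular in all the directions. Each difference is then $O(Ln^{-1/2})$. Now resample the pair $(O_j,O_j')$. By \eqref{eq:local}, the $i$th summand of $\mathcal K_{aa'}$ changes only if $i=j$, or if a version of $i$ is within distance $2L$ of a version of $j$ in one of the two directions concerned. There are $O(L)$ such $i$, so $\mathcal K_{aa'}$ changes by $O(L^3/n)$. Burkholder's inequality for the Doob martingale gives $\|\mathcal K_{aa'}-E\mathcal K_{aa'}\|_q\le C_qL^3n^{-1/2}$ for every $q\ge2$. Taking $q$ large,
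\begin{equation}\label{eq:kernel}
E\max_{a,a'}|\mathcal K_{aa'}-\cov(\Gamma_a,\Gamma_{a'})|=O(n^{-1/3}+n^{-\kappa}).
\end{equation}

Take $\Gamma$ independent of the data, and put $F(t)=t^{1/2}F+(1-t)^{1/2}\Gamma$. Differentiate $E\Phi\{F(t)\}$ in $t$. To the terms in $F_a$, apply \eqref{eq:chat} with $G=\partial_a\Phi\{F(t)\}$ and expand $G-G^{(i)}$ to first order. To the terms in $\Gamma_a$, apply Gaussian integration by parts. This gives
\[
\frac{\de}{\de t}E\Phi\{F(t)\}=\frac12\sum_{a,a'}E\bigl[\partial_{aa'}\Phi\{F(t)\}\{\mathcal K_{aa'}-\cov(\Gamma_a,\Gamma_{a'})\}\bigr]+O\{(\log n)^Cn(Ln^{-1/2})^3\}.
\]
Tameness and \eqref{eq:kernel} complete the proof.
\end{proof}

\begin{lemma}\label{l5}
For each $\eta\in(0,1)$, with probability tending to one, $|D_n(u)-D_n(v)|\le C\delta_n^2$ for all $u,v\in\U_n$ with $|u-v|\le n^{-1-\eta}$.
\end{lemma}

\begin{proof}
By Lemma \ref{l1}, it suffices to treat pairs in $\mathcal G_n$ at distance at most $n^{-1-\eta/2}$. Let $\Gamma$ have the covariance of $D_n$ on $\mathcal G_n$. By Lemma \ref{l3}(iii), it is overwhelmingly likely that all the corresponding differences of $\Gamma$ are at most $\delta_n^2$. Apply Lemma \ref{l4} to the functions $\pm\delta_n^{-2}(x_u-x_v)_a-1$, where $a$ ranges over coordinates.
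\end{proof}

\section{Proof for Theorem \ref{t1}}

By Lemma \ref{l2}, we may replace $S_n-\bar S_n$ by $D_n$. It suffices to prove the claims for small $\eta$, with $1+2\eta$ in (i) and $1-3\eta$ in (ii). Since $b$ is bounded, $R_n^2\ge(d-1)\log n-C$.

(i) Take an $n^{-1-\eta}$-net of $\U_n$ with $K\le C(n^{1+\eta}\rho_n\log n)^{d-1}$ points. Then $2\log K\le(1+3\eta)R_n^2$ for large $n$. Let $\Gamma$ have the covariance of $D_n$ on this net, and write $\sigma_u=\{a^\T\Sigma(u)a/M\}^{1/2}$. By Lemma \ref{l3}(i) and the Gaussian tail bound,
\[
\pr\{a^\T\Gamma_u>(1+2\eta)R_n\sigma_u+\delta_n^2\text{ for some }u\}\le K\exp\{-(1+2\eta)^2R_n^2/2\}\to0.
\]
Apply Lemma \ref{l4} with $\Psi_u(x)=\delta_n^{-2}\{a^\T x_u-(1+2\eta)R_n\sigma_u\}-1$. This bounds $a^\T D_n(u)$ by $(1+2\eta)R_n\sigma_u+2\delta_n^2$ on the net. Lemma \ref{l5} and the Lipschitz continuity of $\Sigma$ extend the bound to $\U_n$, with an extra $O(\delta_n^2)$.

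(ii) Cover $u(\Theta_n)$ by at most $(\log n)^C$ spherical caps of radius $\rho_n\delta_n^4$ centered in $u(\Theta_n)$. In each cap, choose
\[
K=\lfloor n^{-\eta}(n^{1-\eta}\rho_n)^{d-1}\rfloor
\]
directions so that all chosen directions are pairwise $\eta$-separated. They can be chosen one at a time. Indeed, the area excluded by earlier choices is at most $(\log n)^Cn^{-\eta}\rho_n^{d-1}$, which is smaller than the area of a cap. Since $d\le2(d-1)$, we have $\log K\ge(\frac12-2\eta)R_n^2-C$.

By Lemma \ref{l3}(i)--(ii), Lemma \ref{l4} applies with $\Gamma_v=M^{-1/2}\Sigma(v)^{1/2}\zeta_v$, where the $\zeta_v$ are independent standard normal vectors. Let $y$ range over a $\delta_n^2$-net of the ball of radius $(1-3\eta)R_n$, with at most $(\log n)^C$ points. For each such $y$,
\[
K\,\pr(|\zeta_v-y|\le\delta_n^2)\ge Kn^{-o(1)}\exp\{-(1-3\eta)^2R_n^2/2\}\ge n^\kappa.
\]
It is therefore overwhelmingly likely that, for every cap and every $y$, some $v$ chosen in that cap has $|\zeta_v-y|\le\delta_n^2$. Apply Lemma \ref{l4} to
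\[
\Psi(x)=\delta_n^{-2}\{\delta_n^4+|x_v-M^{-1/2}\Sigma(v)^{1/2}y|^2\}^{1/2}-C,
\]
with the maximum over caps and $y$, and the minimum over $v$ in the cap. With probability tending to one, for every cap and every $y$ in the ball, some $v$ in the cap satisfies $|D_n(v)-M^{-1/2}\Sigma(v)^{1/2}y|\le C\delta_n^2$.

Given $\theta$ and $y$, take such a $v$ in a cap containing $u=u(\theta)$. Obtain $\theta'$ by rotating the slope of $\theta$ to the direction $v$. Then
\[
|\theta'-\theta|\le2(b+n^{-1/2}\log n)\rho_n\delta_n^4\le C\delta_n^3n^{-1/2},
\]
so $\theta'\in\Theta_n$. Also $\|\Sigma(v)^{1/2}-\Sigma(u)^{1/2}\|\,|y|\le\|\Sigma(v)-\Sigma(u)\|^{1/2}|y|\le C\delta_n^{3/2}$.

Finally, $\phi_u$ is Lipschitz in $u$ in the supremum norm. Hoeffding's inequality over pairs in $\mathcal G_n$ makes it overwhelmingly likely that
\begin{equation}\label{eq:Z}
|Z_n(u)-Z_n(v)|\le|u-v|\log n+n^{-3}\qquad\text{for all }u,v\in\U_n.
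\end{equation}
As $c$ is also Lipschitz, $|\bar S_n(\theta')-\bar S_n(\theta)|\le C\delta_n^3$. The errors sum to $o(\delta_n)$. \qed

\section{Proof for Theorem \ref{t2}}

The log likelihood is concave. Uniformly on $O(n^{-1/2})$ neighborhoods of $\theta_0$,
\[
\ell_n(\wh\theta)-\ell_n(\theta)=\tfrac12n(\theta-\wh\theta)^\T\I(\theta-\wh\theta)+o_p(1),\qquad
n^{1/2}(\wh\theta-\theta_0)=\I^{-1}n^{-1/2}\sum_is_i+o_p(1).
\]
Hence $\F_n(\epsilon)$ lies within $O_p(n^{-1/2})$ of $\theta_0$.

(i) Under fixed confounding, $R_n/M^{1/2}\sim t_n$. By \eqref{eq:Z}, uniformly on $O(n^{-1/2})$ neighborhoods of $\theta_0$,
\begin{equation}\label{eq:smooth}
\bar S_n(\theta)=\widetilde Z_n-c^\T n^{1/2}(\theta-\wh\theta)+o_p(1).
\end{equation}
The supremum of $\mp c_H^\T n^{1/2}(\theta-\wh\theta)$ over $\F_n(\epsilon)$ is $(2\epsilon\,c_H^\T\I^{-1}c_H)^{1/2}+o_p(1)$. Theorem \ref{t1}(i), with $a$ equal to plus or minus the first coordinate vector, gives the upper bound.

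For the lower bound, fix $\epsilon'<\epsilon$ and let $\theta$ maximize the linear term over $\F_n(\epsilon')$. Apply Theorem \ref{t1}(ii) with the $y$ of norm $(1-\eta)R_n$ that maximizes $a^\T\Sigma(u)^{1/2}y$. The resulting $\theta'$ lies in $\F_n(\epsilon)$ with probability tending to one. Let $\epsilon'\uparrow\epsilon$ and $\eta\downarrow0$.

(ii) The class $\{\phi_u\}$ is bounded and Lipschitz in $u$, so $\sup_u|Z_n(u)|=O_p(1)$ \citep[Example 19.7 and Corollary 19.35]{vdv}. Thus $\bar S_n=O_p(1)$ uniformly on $\F_n(\epsilon)$. Theorem \ref{t1}(i) gives the upper bound, and Theorem \ref{t1}(ii) at $\theta=\wh\theta$ gives the lower bound. The slope of $\wh\theta$ is nonzero almost surely, by Assumption \ref{a4}(i). \qed

\section{Proof for Theorem \ref{t3}}

Here $t_n\to\infty$. Let $\mathcal E=\{\Sigma^{1/2}y:|y|\le1\}$. This compact convex set is approximated arbitrarily well by finite intersections of its supporting half-spaces. Theorem \ref{t1}(i) and \eqref{eq:smooth} therefore give
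\begin{equation}\label{eq:ell}
\sup_{\theta\in\F_n(\epsilon)}\mathrm{dist}\{S_n(\theta)/t_n,\mathcal E\}=o_p(1).
\end{equation}
On $\{x\in\mathcal E:x_R=0\}$, the coordinate $x_*$ has a unique maximizer $x^\dagger=\Sigma^{1/2}y^\dagger$. The vector $y^\dagger$ is the normalized component of row $*$ of $\Sigma^{1/2}$ orthogonal to the rows in $R$. Consequently $x^\dagger_H=\Sigma_{H*\cdot R}/\Sigma_{**\cdot R}^{1/2}$.

Because $\Sigma_{RR}$ is nonsingular and $\bar S_n(\wh\theta)=O_p(1)$, there is a $y=(1-2\eta)R_ny^\dagger+o_p(R_n)$ for which the $R$ block of $\bar S_n(\wh\theta)+M^{-1/2}\Sigma\{u(\wh\theta)\}^{1/2}y$ is exactly zero. Theorem \ref{t1}(ii) then provides a feasible $\theta'$ with $B_{n,*}(\theta')/t_n=(1-2\eta)x^\dagger_*+o_p(1)$. The maximum defining $\theta^\dagger$ is attained, as $B_n$ takes finitely many values.

Since $\eta$ is arbitrary, $B_{n,*}(\theta^\dagger)/t_n\ge x^\dagger_*-o_p(1)$. Also $B_{n,R}(\theta^\dagger)/t_n\to0$. By \eqref{eq:ell}, compactness and the uniqueness of $x^\dagger$, we obtain $S_n(\theta^\dagger)/t_n\to x^\dagger$ in probability. \qed

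\section{Proof for Theorem \ref{t4}}

(i) By Lemma \ref{l2} and \eqref{eq:smooth}, the vectors in question equal $D_n\{u(\wh\theta_j)\}+o_p(1)$. Let $\Xi_1,\ldots,\Xi_J$ be independent $\N(0,\Sigma/M)$ vectors. Let $\chi$ be a smooth compactly supported function, and let $\chi_n$ be a fixed bounded Lipschitz function evaluated at $(\widetilde Z_n,n^{-1/2}\sum_is_i)$. It suffices to show that
\begin{equation}\label{eq:goal}
E\bigl(\chi_n\,\chi[D_n\{u(\wh\theta_1)\},\ldots,D_n\{u(\wh\theta_J)\}]\bigr)-E(\chi_n)\,E\chi(\Xi_1,\ldots,\Xi_J)\to0.
\end{equation}
The idea is to resample enough individuals to renew the noise at the fitted directions, but too few to change the function $D_n$.

\emph{Resampling.} Put $m=\lceil n^{1/4}\rceil$ and $K=\lceil\log^2n\rceil$. For $l\le K$, form dataset $l$ by replacing the first $m$ individuals, and the $\zeta_j$ in case (b), by fresh copies. Each dataset has the original law. By \eqref{eq:local} and Lemma \ref{l1}, the replacement changes $D_n$ uniformly by $O_p(mLn^{-1/2})=o_p(1)$. It changes $\chi_n$ by $o_p(1)$.

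Let $\bar\theta_j$ be the $j$th maximum likelihood estimator computed from the $n-m$ common individuals, rounded to the lattice $n^{-2}\mathbb Z^{d+1}$. Let $\psi_j$ be the influence function of that estimator. In case (b), both refer to the full model. Expanding the score equation about the unrounded $\bar\theta_j$ shows that candidate $j$ in dataset $l$ equals
\[
\bar\theta_j+v_{jl}+O_p(mn^{-3/2}),\qquad v_{jl}=n^{-1}\sum_{i\le m}\psi_j(O_i^{(l)}),
\]
where $n^{-3/4}\zeta_j^{(l)}$ is added to $v_{jl}$ in case (b). The remainder is $O_p(n^{-5/4})$, so Lemma \ref{l5} allows us to drop it. The $v_{jl}$ are independent of the original data. Averaging over $l$, the first term in \eqref{eq:goal} equals $E\{\chi_n\bar\chi(\bar\theta_1,\ldots,\bar\theta_J)\}+o(1)$, where
\[
\bar\chi(\vartheta_1,\ldots,\vartheta_J)=K^{-1}\sum_{l\le K}\chi[D_n\{u(\vartheta_1+v_{1l})\},\ldots,D_n\{u(\vartheta_J+v_{Jl})\}].
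\]

\emph{Separation.} Call a tuple $\vartheta$ of lattice points admissible if the $JK$ points $\vartheta_j+v_{jl}$ lie in $\Theta_n$ and have pairwise $(1/17)$-separated directions. Let $\Pi$ project the slope onto $u_0^\perp$. On $\Theta_n$ we have $u(\theta)=u_0+\Pi\theta/b+O(n^{-1}\log^2n)$.

In case (a), the support of $\Pi\psi_j$ spans the part of the slope space of model $j$ that is orthogonal to $u_0$. These subspaces are nonzero and distinct. Hence, for $(j,l)\ne(j',l')$, the vector $n\Pi(v_{jl}-v_{j'l'})$ is a sum of $m$ independent, identically distributed, bounded and nonconstant vectors. By the Berry--Esseen theorem, it lies within $n^{1/16}$ of any given point with probability $O(n^{-1/16})$. In case (b), the same bound follows from the normal perturbations. A union bound over the $(JK)^2$ pairs shows that $(\bar\theta_1,\ldots,\bar\theta_J)$ is admissible with probability tending to one.

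\emph{Uniform averaging.} Condition on the $v_{jl}$. There are polynomially many admissible tuples. Let $\Gamma$ be Gaussian with the covariance of $D_n$ at all their directions. Fix one tuple. By Lemma \ref{l3}, the covariance matrix of its $JK$ blocks is within $O(n^{-\kappa})$ in operator norm of that of independent $\N(0,\Sigma/M)$ vectors, since the dimension is $O(\log^2n)$. Using matrix square roots, couple the two Gaussian vectors so that it is overwhelmingly likely that they differ by at most $n^{-\kappa/3}$.

For any fixed $\delta>0$, Hoeffding's inequality and $K\ge\log^2n$ now make it overwhelmingly likely that the Gaussian version of $\bar\chi(\vartheta)$ is within $\delta$ of $E\chi(\Xi_1,\ldots,\Xi_J)$. This therefore holds for all admissible tuples at once. The functions $\pm\delta^{-1}\{\bar\chi(\vartheta)-E\chi\}-1$ are tame, so Lemma \ref{l4} gives
\[
\max_{\vartheta\text{ admissible}}|\bar\chi(\vartheta)-E\chi(\Xi_1,\ldots,\Xi_J)|=o_p(1).
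\]
The bounds are uniform in the $v_{jl}$. Evaluating at $(\bar\theta_1,\ldots,\bar\theta_J)$ proves \eqref{eq:goal}.

(ii) By Appendix \ref{app:var} and the definition of $\widetilde\beta$,
\[
An^{1/2}(\widetilde\beta-\beta_0)=a^\T\widetilde Z_n+a^\T D_n\{u(\wh\theta_{\hat\jmath})\}+o_p(1).
\]
Each $n^{1/2}(\wh\theta_j-\wh\theta)$ is asymptotically linear in $n^{-1/2}\sum_is_i$. By (i) and the continuous mapping theorem, the right side converges in distribution to $a^\T\widetilde Z+a^\T\Xi_{j^*}$, where $\widetilde Z\sim\N(0,\Omega)$. The index $j^*$ is a function of $\widetilde Z$, the limiting logistic score and the blocks $\Xi_{1,g},\ldots,\Xi_{J,g}$.

The choice of $\gamma$ makes $a^\T\Xi_j$ uncorrelated with $\Xi_{j,g}$. By joint normality, the variables $a^\T\Xi_j$ are independent $\N(0,a^\T\Sigma a/M)$ variables, and they are independent of $(\widetilde Z,j^*)$. Hence $a^\T\Xi_{j^*}$ has this same law and is independent of $\widetilde Z$. The limit is $\N\{0,a^\T(\Omega+\Sigma/M)a\}$. Consistency of the variance estimate follows from Appendix \ref{app:var}. \qed

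\end{document}
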